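# Confidence Sets for Level Sets without Smoothness Assumptions on the Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper constructs a confidence set for a density level set $\{f\ge\lambda\}\subset\mathbb R^d$ whose coverage is guaranteed for every density and every sample size, and it determines how small such sets can be. Suppose it is known only that the level set is convex, or that its boundary has bounded curvature. If $f$ happens to have $\beta\ge2$ derivatives and a non-vanishing gradient on the contour, then the diameter of our set in symmetric difference is of order $n^{-\beta/(2\beta+d)}+n^{-4/(d+11)}$. Neither term can be improved, and the second is a lower bound at each such density. In particular, for $d\ge3$, but not for $d=2$, the minimax rate for twice differentiable densities is attained although coverage requires no smoothness of $f$. The corresponding thresholds are found for boundaries of any Hölder order above one and for Hölder balls of densities. For inner and outer confidence sets the optimal volume is $(\log n/n)^{2/(d+5)}$, however smooth $f$ is. One pair of such sets is optimal at every convex body, up to a logarithmic factor in the sample size.

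*AMS subject classifications.* Primary 62G15, Secondary 62G07, 62C20.

*Keywords and phrases.* Level sets, honest confidence sets, adaptation, convexity, minimax testing.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, $d\ge2$. Fix a level $\lambda>0$ and a window, which we take to be $D=[0,1]^d$. The target of inference is the level set
$$C_f=\{x\in D: f(x)\ge\lambda\}.$$
Mammen and Polonik (2013) construct inner and outer sets such that
$$\widehat C_\ell\subset C_f\subset\widehat C_u \tag{1.1}$$
holds with asymptotic confidence $1-\alpha$ at a fixed smooth density. They leave open how small confidence regions for $C_f$ can be.

We study this question both for (1.1) and for general confidence sets, that is, random families $\widehat{\mathcal C}$ of subsets of $D$. Such a family is *honest* over a class $\mathcal F$ of densities if
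$$P_g\big[C_g\in\widehat{\mathcal C}\,\big]\ge1-\alpha\qquad\text{for all }g\in\mathcal F,$$
and honesty of (1.1) is defined in the same way. Size is measured by
$$\operatorname{diam}\widehat{\mathcal C}=\sup\{|K\triangle K'|:K,K'\in\widehat{\mathcal C}\},$$
where $|\cdot|$ is Lebesgue measure. For (1.1) this is the volume of $\widehat C_u\setminus\widehat C_\ell$.

Two kinds of prior knowledge must be kept apart. The first concerns the smoothness of $f$. Plug-in regions use it to control bias, and it cannot be verified from the data (Low, 1997; for level sets see Reeve et al., 2023, Proposition 1). The second concerns only the shape of $C_f$, for instance its convexity. The density may then be unbounded and discontinuous, so no bound on the bias of a density estimator is available. Our main finding is that the second kind of knowledge nevertheless allows one to certify the accuracy of estimators that exploit the first, down to a sharp barrier.

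The table lists the optimal orders of size when $f$ in fact has smoothness $\beta$, unknown to the statistician, and crosses the level with non-zero gradient.

| What is known | Inner and outer sets | General confidence sets |
|---|---|---|
| $C_f$ is convex ($\beta\ge2$) | $(\log n/n)^{2/(d+5)}$ | $n^{-\beta/(2\beta+d)}+n^{-4/(d+11)}$ |
| $\partial C_f$ has smoothness $\gamma>1$ ($\beta\ge\gamma$) | $(\log n/n)^{\gamma/(3\gamma+d-1)}$ | $n^{-\beta/(2\beta+d)}+n^{-2\gamma/(6\gamma+d-1)}$ |
| $f$ has smoothness $s>1$ ($\beta\ge s$) | $(\log n/n)^{s/(2s+d)}$ | $n^{-\beta/(2\beta+d)}+n^{-2s/(4s+d+1)}$ |

Thus the rate for (1.1) never improves with unknown smoothness. General confidence sets attain the minimax estimation rate exactly when $\beta$ is at most $4d/(d+3)$, $2\gamma d/(2\gamma+d-1)$ and $2sd/(d+1)$, respectively.

The construction, given in Section 2, cuts the window into thin cells along the contours of a pilot estimator. It then bounds the total volume of the cells that the pilot misclassifies *entirely*. This bound involves only cell probabilities and is therefore free of bias. Section 3 shows that for convex or smooth sets these cells account for a fixed fraction of the misclassified volume, and proves matching lower bounds. Section 4 treats the last row of the table.

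Confidence regions for level sets have been developed further by Chen et al. (2017), Sommerfeld et al. (2018), Qiao and Polonik (2019) and Telschow et al. (2023), all with asymptotic coverage. Finite sample inner sets in regression are due to Reeve et al. (2023), under known Hölder constants, and to Müller et al. (2025), under monotonicity. Restrictions on the shape of the set are classical in estimation (Hartigan, 1987, Polonik, 1995, Tsybakov, 1997, Walther, 1997, Mammen and Tsybakov, 1999). We borrow three ideas from other settings: confidence sets based on unbiased estimates of quadratic loss (Juditsky and Lambert-Lacroix, 2003, Robins and van der Vaart, 2006, Bull and Nickl, 2013), lower bounds by random signs (Ingster and Suslina, 2003, and for supports Gayraud, 2001), and the inversion of multiscale tests under shape constraints (Hengartner and Stark, 1995, Dümbgen, 2003). In the work on quadratic loss, honesty rests on a known minimal smoothness of the function. To our knowledge the barriers in the last column of the table are new, as is adaptation to the smoothness of $f$ under an assumption on one level set alone.

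## 2 Construction of confidence sets and generic bounds for their size

Throughout, $0<\alpha<1/2$ and $n\ge4$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,\lambda,\alpha$ and the parameters of the classes involved. Events and suprema are taken to be measurable.

For $\beta>0$ let $k$ be the largest integer below $\beta$. The Hölder norm $\|\phi\|_\beta$ is the maximum of the sup-norms of the partial derivatives of $\phi$ of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$.

### 2.1 A non-asymptotic confidence bound

Put $m=\lfloor n/2\rfloor$. A *pilot* $\tilde f$ is a bounded measurable function computed from $X_{m+1},\dots,X_n$. For the moment we regard it as fixed. Suppose it determines a bounded map $Y$ from $\mathbb R^d$ into a finite-dimensional Hilbert space, a set function $W$, and numbers $\sigma,\kappa\ge0$. For a density $g$ let $\Psi_g=\|E_gY(X_1)\|^2$, and let $\Sigma_g$ be the covariance operator of $Y(X_1)$, with Frobenius norm $\|\Sigma_g\|_F$.

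**Conditions (W):**
$$W(C_g)\le\Psi_g; \tag{W1}$$
$$\|\Sigma_g\|_F/m\le\sigma+\sqrt{\kappa\Psi_g}. \tag{W2}$$

Define
$$\widehat\Psi=\frac1{m(m-1)}\sum_{i\ne j\le m}\langle Y(X_i),Y(X_j)\rangle,\qquad U=2\widehat\Psi+\frac{12\sigma}{\alpha}+\frac{72\kappa}{\alpha^2},$$
$$\widehat{\mathcal C}=\{K\subset D: W(K)\le U\}. \tag{2.1}$$

**Lemma 2.1** *If $g$ satisfies (W), then $P_g[C_g\in\widehat{\mathcal C}\,]\ge1-\alpha$, and $E_g|U|$ is at most an absolute constant times $\Psi_g+\sigma/\alpha+\kappa/\alpha^2$.*

All lemmas are proved in the Appendix.

### 2.2 A choice that is valid for every density

Fix $\gamma>1$ and put
$$\delta_n=n^{-2\gamma/(6\gamma+d-1)},\qquad\text{so that}\qquad n^{-2}=\delta_n^{\,6+(d-1)/\gamma}. \tag{2.2}$$
Let $\delta\in[\delta_n,1]$. Partition $D$ into cubes $Q$ of side $\ell=1/\lceil\delta^{-1/\gamma}\rceil$, and let $\tau(x)$ be $\tilde f(x)-\lambda$ rounded towards zero to a multiple of $\delta$. A *cell* is a non-empty set $P=Q\cap\{\tau=i\delta\}$ with $i\ne0$, and $\tau_P$ denotes the value of $\tau$ on it. Note that
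$$\sum_{P\subset Q}\tau_P^{-2}\le4\delta^{-2}. \tag{2.3}$$

A set $K$ *contradicts* $P$ if $\tau_P>0$ and $|P\cap K|=0$, or if $\tau_P<0$ and $|P\setminus K|=0$. We *retain* the cells with $|P|\tau_P^2\ge1/(m^2\delta_n)$, and let $W(K)$ be the total volume of the retained cells that $K$ contradicts. With $P$ running over the retained cells, set
$$Y_P(x)=\frac{1\{x\in P\}-(\lambda+\tau_P)|P|}{\tau_P|P|^{1/2}},\qquad \sigma^2=\frac1{m^2}\sum_P\frac{(\lambda+\tau_P)^2}{\tau_P^4},\qquad\kappa=\delta_n.$$

With these choices *every density satisfies (W)*. To see this, let $\bar g_P$ be the average of $g$ over $P$. Then
$$\mu_P:=E_gY_P(X_1)=|P|^{1/2}\Big(\frac{\bar g_P-\lambda}{\tau_P}-1\Big).$$
If $C_g$ contradicts $P$, the fraction is non-positive, so $\mu_P^2\ge|P|$. This gives (W1). Next, $\Sigma_g$ is dominated in the semidefinite order by the diagonal matrix with entries
$$\frac{\bar g_P}{\tau_P^2}=\frac{\lambda+\tau_P}{\tau_P^2}+\frac{\mu_P}{\tau_P|P|^{1/2}}.$$
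The triangle inequality and the rule for retaining cells now give (W2).

We write $\widehat{\mathcal C}(\tilde f,\delta,\alpha)$ for the resulting set (2.1).

### 2.3 A generic approach to lower bounds

**Conditions (L):** The functions $b_1,\dots,b_N$ vanish outside disjoint sets and satisfy $\int b_j=0$ and $|b_j|\le f/2$. For all $\theta\in\{-1,0,1\}^N$ the density $f_\theta=f-\sum_j\theta_jb_j$ belongs to $\mathcal F$. There are disjoint sets $E_j\subset C_f$ with $|E_j|\ge V/N$ such that, up to null sets, $C_{f_\theta}$ misses $E_j$ if $\theta_j=1$ and contains $E_j$ if $\theta_j=0$.

**Lemma 2.2** *Suppose (L) holds for each large $n$, with $N\to\infty$, and put $\chi=n\max_j\int b_j^2/f$. Let $\widetilde{\mathcal C}$ and $(\widetilde C_\ell,\widetilde C_u)$ be honest over $\mathcal F$.*

*(a) $P_f[\operatorname{diam}\widetilde{\mathcal C}\ge V/4]\ge1-2\alpha-\frac12(e^{N\chi^2/2}-1)^{1/2}-o(1)$.*

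*(b) If $\chi\le\frac1{20}\log N$, then $P_f[\,|C_f\setminus\widetilde C_\ell|\ge V/2\,]\ge1-\alpha-o(1)$.*

*(c) If $\chi\le\frac1{50}$, then $\max_\theta P_{f_\theta}[\operatorname{diam}\widetilde{\mathcal C}\ge V/8]\ge1/4$ for large $n$.*

## 3 Confidence sets for convex or smooth level sets of an arbitrary density

For $\gamma>1$ let $\mathcal C(\gamma,A)$ consist of the non-empty sets $\{\phi\ge0\}\subset[1/A,1-1/A]^d$ with
$$\|\phi\|_\gamma\le A\quad\text{and}\quad|\phi|+\|\nabla\phi\|\ge1/A\ \text{ on }\mathbb R^d.$$
These sets may have several components and holes. Let $\mathcal C_{\rm conv}$ be the class of convex bodies in $D$.

In this section $\mathcal C$ is either $\mathcal C(\gamma,A)$ or $\mathcal C_{\rm conv}$, and in the second case $\gamma=2$. The model $\mathcal G(\mathcal C)$ consists of *all* densities $g$ for which $C_g$ agrees up to a null set with a member of $\mathcal C$. We identify $C_g$ with that member.

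The following assumptions are used only to evaluate size. Write $C=C_f$, $\Gamma=\partial C$ and $\rho(x)=\operatorname{dist}(x,\Gamma)$.

**(A) Assumptions on $f$:**

(A.i) $C\in\mathcal C(\gamma,B)$.

(A.ii) For some $a>0$ we have $B^{-1}\rho^a\le|f-\lambda|\le B\rho^a$ on $D$.

We call $f$ *regular* if (A) holds with $a=1$. This is so, for some $B$, whenever $\|f\|_\gamma<\infty$, the set $\{f\ge\lambda\}$ is non-empty and interior to $D$, and $\nabla f\ne0$ on $\{f=\lambda\}$. In lower bounds at a single density for $\mathcal C(\gamma,A)$ we assume $B<A$.

We record some consequences of (A.i) and the implicit function theorem. Let $\mathbb B(x,r)$ denote a ball. There is $r_0>0$ such that, in suitable orthonormal coordinates $(x',x_d)$ centered at any point of $\Gamma$, the set $C$ coincides on $\mathbb B(0,2r_0)$ with $\{x_d\le v(x')\}$. Here $v(0)=0$, $\nabla v(0)=0$, $\|\nabla v\|\le1/10$ and $\|v\|_\gamma\lesssim1$. Hence
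$$|\mathbb B(x,r)\cap\{\rho\le t\}|\lesssim r^{d-1}\min(r,t)\qquad\text{for all }x,r,t. \tag{3.1}$$
For $y\in\Gamma$ and $0<8t\le r\le r_0$ we also have
$$|\mathbb B(y,r)\cap\{t\le\rho<2t\}|\gtrsim tr^{d-1}\qquad\text{on each side of }\Gamma. \tag{3.2}$$
A maximal $r$-separated subset of $\Gamma$ has $\asymp r^{1-d}$ points.

The geometric input to both theorems below is that one misclassified point forces a whole misclassified plate.

**Lemma 3.1** *There is $c\in(0,1)$, and for each sufficiently small $t_0>0$ there is $c_0>0$, with the following property. Let $C\in\mathcal C(\gamma,B)$ and $K\in\mathcal C$, and suppose $K\triangle C$ contains no ball of radius $c_0$. Then every $z\in(K\triangle C)\setminus\Gamma$ has $t:=\rho(z)\le t_0$, and there is $y\in\Gamma$ with $\|y-z\|\le t^{1/\gamma}$ such that the plate*
$$T(y,t)=\mathbb B(y,ct^{1/\gamma})\cap\{\rho\le ct\}$$
*is contained in $K$ or disjoint from $K$.*

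In either case the part of the plate on one side of $\Gamma$ lies in $K\triangle C$. We call this the *wrong side*.

### 3.1 Adaptation to the smoothness of the density

Fix a smooth, compactly supported kernel with integral one and with vanishing moments of orders $1,\dots,\lceil2\gamma\rceil$. Let $\tilde f_\delta$ be the kernel estimator based on $X_{m+1},\dots,X_n$ with bandwidth
$$h=\max\{\delta^{1/\gamma},(n\delta^2)^{-1/d}\}.$$
Our confidence set is
$$\widehat{\mathcal C}_n=\bigcap_{k\ge0:\ 2^k\delta_n\le1}\widehat{\mathcal C}\big(\tilde f_{2^k\delta_n},\,2^k\delta_n,\,\alpha_k\big),\qquad\alpha_k=\frac{\alpha}{(k+1)(k+2)}. \tag{3.3}$$
It depends on the model only through $\gamma$.

**Theorem 3.1** *(a) For every density $g$ and every $n$ we have $P_g[C_g\in\widehat{\mathcal C}_n]\ge1-\alpha$. In particular $\widehat{\mathcal C}_n\cap\mathcal C$ is honest over $\mathcal G(\mathcal C)$.*

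*(b) For all $\beta\ge\gamma$ and $L>0$, uniformly over regular $f$ with $\|f\|_\beta\le L$,*
$$E_f\operatorname{diam}(\widehat{\mathcal C}_n\cap\mathcal C)\lesssim n^{-\beta/(2\beta+d)}+n^{-2\gamma/(6\gamma+d-1)}.$$

*(c) Let $\widetilde{\mathcal C}_n$ be honest over $\mathcal G(\mathcal C)$. Then at every regular $f\in\mathcal G(\mathcal C)$,*
$$\liminf_{n\to\infty}\ n^{2\gamma/(6\gamma+d-1)}\,E_f\operatorname{diam}\widetilde{\mathcal C}_n>0.$$
*If $A,B,L$ are large enough, the supremum of $E_f\operatorname{diam}\widetilde{\mathcal C}_n$ over the $f\in\mathcal G(\mathcal C)$ considered in (b) is also $\gtrsim n^{-\beta/(2\beta+d)}$ for large $n$.*

**Remarks.** (i) For $\beta=\gamma=2$, the smoothness considered by Mammen and Polonik (2013), the diameter is of order $n^{-2/(d+4)}$ if $d\ge3$. For $d=2$ the best possible order is $n^{-4/13}$, whereas the estimation rate is $n^{-1/3}$.

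(ii) The pilot need not be a kernel estimator. The proof shows that if $f$ is regular and a pilot satisfies
$$\max_Q E_f\sup_Q|\tilde f-f|^4\lesssim\delta^4, \tag{3.4}$$
then, with a constant that does not depend on $\alpha$,
$$E_f\sup\big\{|K\triangle C|:K\in\widehat{\mathcal C}(\tilde f,\delta,\alpha)\cap\mathcal C\big\}\lesssim\delta+\delta_n/\alpha^2. \tag{3.5}$$
So the accuracy of any such estimator can be certified down to $\delta_n$, and by (c) no further. A poor pilot does not affect coverage.

**Proof.** Part (a) follows from Section 2.2, Lemma 2.1 and $\sum_k\alpha_k\le\alpha$. We next derive (3.5) from (3.4), then deduce (b), and finally prove (c).

For $x$ in the cube $Q$ put $\xi(x)=\xi_Q=1+\delta^{-1}\sup_Q|\tilde f-f|$, and let
$$J=\int_D\frac{\delta^2\xi(x)^4}{(\delta+\rho(x))^2}\,dx.$$
By (3.4) and (3.1), $E_fJ\lesssim\delta$. On $D$ we have $|f-\lambda-\tau|\le\delta\xi$. Where $\tau\neq0$ we have $|\tau|\ge\delta$, and thus $\rho/B\le|f-\lambda|\le2\xi|\tau|$. Therefore
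$$\frac1{|\tau|}\le\frac{3B\,\xi}{\delta+\rho}\qquad\text{on }\{\tau\ne0\}. \tag{3.6}$$

*From contradicted cells to volume.* Let $W^*(K)$ be the volume of all cells contradicted by $K$, retained or not. We claim that
$$|K\triangle C|\lesssim W^*(K)+J\qquad\text{for all }K\in\mathcal C. \tag{3.7}$$

Call $x\in D$ *good* if $\rho(x)\ge4B\delta\xi(x)$. At all other points the integrand of $J$ is at least $(4B+1)^{-2}$, so they have total volume $\lesssim J$. If $x$ is good, then $|f(x)-\lambda|\ge4\delta\xi(x)$. Hence $x$ lies in a cell $P$, and $\tau_P$ has the sign of $f(x)-\lambda$. For $y\in P$,
$$|f(y)-f(x)|\le2\delta\xi(x)\le|f(x)-\lambda|/2.$$
It follows that
$$P\text{ lies on the same side of }\Gamma\text{ as }x,\qquad\rho\le2B^2\rho(x)\text{ on }P,\qquad P\subset\mathbb B(x,\sqrt d\,\ell). \tag{3.8}$$
If moreover $P\subset K\triangle C$, then $K$ contradicts $P$.

Suppose first that $K\triangle C$ contains a ball of radius $c_0$. If $\sqrt d\,\ell<c_0/2$, each good point of the concentric ball of radius $c_0/2$ lies in a contradicted cell, so $W^*(K)+J\gtrsim1$. Otherwise $\delta\gtrsim1$ and $J\gtrsim1$. In both cases (3.7) holds.

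Now suppose there is no such ball. Fix a constant $M$ so large that $\sqrt d\,\ell\le ct^{1/\gamma}/2$ whenever $t\ge M\delta$. For $t=2^iM\delta$, $i\ge0$, let
$$Z_t=(K\triangle C)\cap\{t\le\rho<2t\}.$$
Choose a maximal set of points of $Z_t$ with mutual distances above $6t^{1/\gamma}$, and let $N_t$ be their number. By (3.1), $|Z_t|\lesssim N_t\,t^{1+(d-1)/\gamma}$.

Lemma 3.1 provides $N_t$ disjoint plates $T(y_j,t)$, each with a wrong side. Define the *core* of such a plate as the set of points $x$ on its wrong side with
$$\|x-y_j\|\le\frac{ct^{1/\gamma}}2\qquad\text{and}\qquad\frac{ct}{4B^2}\le\rho(x)<\frac{ct}{2B^2}.$$
By (3.2) each core has volume $\gtrsim t^{1+(d-1)/\gamma}$. All cores are disjoint, also for different $t$. By (3.8), the cell of a good point of a core lies on the wrong side of the plate and is therefore contradicted. Summing over all cores gives $\sum_t|Z_t|\lesssim W^*(K)+J$. The remaining set $D\cap\{\rho<M\delta\}$ has volume $\lesssim J$, and (3.7) follows.

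By (2.2) and (2.3), the cells that are not retained have total volume at most
$$\frac{4\ell^{-d}\delta^{-2}}{m^2\delta_n}\lesssim\delta_n^{\,3-1/\gamma}\le\delta_n.$$
Consequently every $K\in\widehat{\mathcal C}(\tilde f,\delta,\alpha)\cap\mathcal C$ satisfies
$$|K\triangle C|\lesssim|U|+J+\delta_n. \tag{3.9}$$

*Bounds for $\Psi_f$ and $\sigma$.* Jensen's inequality and (3.6) give
$$\Psi_f\le\int_{\{\tau\ne0\}}\frac{(f-\lambda-\tau)^2}{\tau^2}\le9B^2J.$$
Let $\rho_Q=\inf_Q\rho$. For a cell $P\subset Q$, (3.6) gives $(\lambda+\tau_P)^2/\tau_P^2\lesssim\xi_Q^2/(\delta+\rho_Q)^2$. By (3.1) the number of cubes with $\rho_Q\le2^i\ell$ is $\lesssim2^i\ell^{1-d}$. Using also $\ell\ge\delta/2$, (2.3) and (2.2), we obtain
$$E_f\sigma^2\lesssim\frac1{n^2\delta^2}\sum_Q\frac1{(\delta+\rho_Q)^2}\lesssim\frac{\ell^{1-d}}{n^2\delta^4}\lesssim\delta_n^2.$$
Lemma 2.1, applied conditionally on the pilot, yields $E_f|U|\lesssim\delta+\delta_n/\alpha^2$. Together with (3.9) this proves (3.5).

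*Verification of (3.4) and proof of (b).* Since $n^{-2\gamma/(4\gamma+d)}\le\delta_n$, we may assume $\beta\le2\gamma$. Let $k\ge0$ be minimal with $\delta=2^k\delta_n\ge n^{-\beta/(2\beta+d)}$. We may assume $\delta\le1$, as (b) is otherwise trivial. Then
$$h^\beta\le\delta,\qquad(nh^d)^{-1/2}\le\delta,\qquad\ell\le h.$$
The bias of $\tilde f_\delta$ is thus $\lesssim\delta$. Each $Q$ lies in a cube $Q'$ of side $h$, and $Z=\tilde f_\delta-E_f\tilde f_\delta$ satisfies
$$\sup_{Q'}|Z|\le\sum_{\nu\in\{0,1\}^d}h^{-d}\int_{Q'}h^{|\nu|}|\partial^\nu Z|.$$
Here $h^{|\nu|}\partial^\nu Z(x)$ is a centered kernel estimator, so its fourth moment is $\lesssim(nh^d)^{-2}+(nh^d)^{-3}\lesssim\delta^4$. This proves (3.4). Since $\delta_n/\alpha_k^2\lesssim2^k\delta_n$, part (b) follows by applying (3.5) to the $k$th set in (3.3).

*Perturbations that remove pieces of the level set.* For later use we allow any $a>0$ in (A.ii). For small $t$ we first find disjoint sets $E_1,\dots,E_N\subset C\cap\{\rho\le t\}$ with
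$$N\asymp t^{-(d-1)/\gamma},\qquad|E_j|\asymp t/N,$$
such that removing any subfamily from $C$ leaves a member of $\mathcal C$.

Let $\mathcal C=\mathcal C(\gamma,A)$ and $C=\{\phi\ge0\}$. Take a maximal $3t^{1/\gamma}$-separated set of points $y_j\in\Gamma$, and a smooth $\omega\ge0$ that is supported in $\mathbb B(0,1)$ and equals one on $\mathbb B(0,1/2)$. Put
$$\omega_j=\eta t\,\omega\big((\cdot-y_j)/t^{1/\gamma}\big),\qquad E_j=\{0\le\phi<\omega_j\}.$$
Because $B<A$, for a small constant $\eta$ any subfamily of the $\omega_j$ can be subtracted from $\phi$ without leaving the class. The volumes follow from (3.1), (3.2) and $|\phi|\asymp\rho$ near $\Gamma$.

Let $\mathcal C=\mathcal C_{\rm conv}$. For a unit vector $\nu$ consider the cap
$$E_\nu=\{x\in C:\langle x,\nu\rangle>\max_C\langle\cdot,\nu\rangle-t\}.$$
By (A.i), each $x\in C$ lies in a ball $\mathbb B(p,r)\subset C$ of fixed radius $r$. Applied to a point where the maximum is attained, this gives $|E_\nu|\gtrsim t^{(d+1)/2}$. If $x=p+re\in E_\nu$ with $\|e\|\le1$, then $\langle e,\nu\rangle>1-t/r$, and so $\|e-\nu\|^2<2t/r$. Directions at mutual distance at least $\sqrt{8t/r}$ therefore give disjoint caps, and there are $\asymp t^{-(d-1)/2}$ such directions. These caps have total volume $\lesssim t$, and we keep the smaller half of them. Removing caps preserves convexity.

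In both cases, split $C\cap\{M't\le\rho<2M't\}$ into $N$ measurable sets $E_j'$ of equal volume, and define
$$b_j=(f-\lambda)\big(2\cdot1_{E_j}-q_j1_{E'_j}\big),\qquad q_j=\frac{2\int_{E_j}(f-\lambda)}{\int_{E'_j}(f-\lambda)}.$$
For a large constant $M'$ we have $q_j\le1/2$. Then $f_\theta-\lambda$ has the sign of $f-\lambda$, except on the sets $E_j$ with $\theta_j=1$, where the sign is reversed. So (L) holds for $\mathcal F=\mathcal G(\mathcal C)$ and small $t$, with
$$V\asymp t,\qquad N\asymp t^{-(d-1)/\gamma},\qquad\chi\lesssim nt^{2a+1+(d-1)/\gamma}. \tag{3.10}$$
For $a=1$ this gives $N\chi^2\lesssim(t/\delta_n)^{6+(d-1)/\gamma}$. Taking $t$ to be a small multiple of $\delta_n$ in Lemma 2.2(a) proves the first assertion of (c).

*Smooth perturbations.* Let $f$ be regular and $s>0$. Now take $\omega$ smooth, supported in $\mathbb B(0,1)$, equal to one on $\mathbb B(0,1/2)$, and with integral zero. Let $(y_j)$ be a maximal $3t^{1/s}$-separated subset of $\Gamma$ if $s\ge1$, and of $C\cap\{\eta t/(4B)\le\rho<\eta t/(2B)\}$ if $s<1$. Put
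$$b_j=\eta t\,\omega\big((\cdot-y_j)/t^{1/s}\big),\qquad E_j=C\cap\{\rho<\eta t/B\}\cap\mathbb B(y_j,t^{1/s}/2).$$
Then $\|f_\theta-f\|_s\lesssim\eta$. For fixed $\eta$ and small $t$, (L) holds for any class containing the $f_\theta$, with
$$V\asymp t,\qquad N\asymp t^{-(d-\min(s,1))/s},\qquad\chi\lesssim nt^{2+d/s}. \tag{3.11}$$

Apply this with $s=\beta$ and small $\eta$ to a smooth, compactly supported, regular density whose level set is a ball. If $A,B,L$ are large, all $f_\theta$ belong to $\mathcal G(\mathcal C)$ and are among the densities in (b). For $\mathcal C_{\rm conv}$ this uses $\beta\ge2$, since a perturbation that is small in $C^2$ keeps the contour positively curved. Lemma 2.2(c), with $t$ a small multiple of $n^{-\beta/(2\beta+d)}$, completes the proof. □

### 3.2 Inner and outer sets

Let $\mathcal S$ be the class of subsets of $D$ defined by three polynomial inequalities of degree at most $\max(2,\gamma)$. Its VC dimension $k_0$ is finite. Let $F_n$ be the empirical measure, and put
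$$\epsilon_n=2\sqrt{\{k_0\log(2n+1)+\log(8/\alpha)\}/n}.$$
Call $K\in\mathcal C$ *accepted* if, for all $S\in\mathcal S$,
$$\sqrt{F_n(S)}\ge\sqrt{\lambda|S|}-\epsilon_n\ \text{ when }S\subset K,\qquad\sqrt{F_n(S)}\le\sqrt{\lambda|S|}+\epsilon_n\ \text{ when }S\cap K=\emptyset.$$
Let $\widehat C_\ell$ be the intersection and $\widehat C_u$ the union of the accepted sets.

For a convex body $C$ and $x\in C$ let $M_x=(C-x)\cap(x-C)$, so that $x+M_x$ is the Macbeath region of $x$. Define
$$w_C(\epsilon)=\big|\{x\in C:\rho(x)^{2a}|M_x|\le\epsilon\}\big|.$$

**Theorem 3.2** *The pair $(\widehat C_\ell,\widehat C_u)$ is honest over $\mathcal G(\mathcal C)$ for every $n$. Let $(\widetilde C_\ell,\widetilde C_u)$ be any honest pair, and let $f\in\mathcal G(\mathcal C)$ satisfy (A.ii). There are constants $c_1,c_2>0$ such that the following holds.*

*(a) Assume (A.i), and put $t_n=(\log n/n)^{\gamma/((2a+1)\gamma+d-1)}$. Then*
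$$P_f\big[\widehat C_u\setminus\widehat C_\ell\subset\{\rho\le c_1t_n\}\big]\ge1-\alpha,\qquad P_f\big[\,|C\setminus\widetilde C_\ell|\ge c_2t_n\big]\ge1-\alpha-o(1).$$

*(b) Let $\mathcal C=\mathcal C_{\rm conv}$, and let $C$ be any convex body containing a ball of radius $1/B$. Then for large $n$,*
$$P_f\big[\,|\widehat C_u\setminus\widehat C_\ell|\le3^d\,w_C(c_1\log n/n)\big]\ge1-\alpha,\qquad E_f|C\setminus\widetilde C_\ell|\ge\tfrac14\,w_C(c_2/n).$$

The procedure uses neither $a$ nor the shape of $C$. The rate $t_n$ has the form of the minimax Hausdorff rate in Tsybakov (1997), but here it is a lower bound for volume at each individual density. In (b), $w_C(\epsilon)\asymp\epsilon^{2/(4a+d+1)}$ for a ball, while $w_C(\epsilon)\asymp\epsilon^{1/(2a+1)}$ for a cube in every dimension.

**Proof.** The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) imply that, for every distribution $F$, with probability at least $1-\alpha$,
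$$\sup_{S\in\mathcal S}\big|\sqrt{F_n(S)}-\sqrt{F(S)}\big|\le\epsilon_n.$$
On this event the true level set is accepted, which proves honesty.

For the upper bounds we work on the same event. If $K$ is accepted and $S\in\mathcal S$ lies in $K\setminus C$ or in $C\setminus K$, then $|\sqrt{F(S)}-\sqrt{\lambda|S|}|\le2\epsilon_n$. By (A.ii) this gives
$$|S|\,\inf_S\rho^{2a}\lesssim\epsilon_n^2. \tag{3.12}$$
The class $\mathcal S$ contains all ellipsoids in $D$. By John's theorem, (3.12) therefore holds for convex $S$ as well.

*Proof of (a).* A ball of radius $c_0$ contains a ball of fixed radius at a fixed distance from $\Gamma$. For large $n$, (3.12) thus shows that Lemma 3.1 applies to every accepted $K$.

Let $z\in K\triangle C$ and $t=\rho(z)>0$, and let $T(y,t)$ be the plate from that lemma. Write $C=\{\phi\ge0\}$. Choose a constant $\eta$ such that $|\phi|\le5\eta t$ implies $\rho\le ct$ near $y$. Then choose $c'\le c$ such that the Taylor polynomial $p$ of $\phi$ at $y$ satisfies $|p-\phi|\le\eta t/2$ on $\mathbb B(y,c't^{1/\gamma})$. For the appropriate sign, the set
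$$S=\mathbb B(y,c't^{1/\gamma})\cap\{\eta t\le\pm p\le4\eta t\}\in\mathcal S$$
lies on the wrong side of the plate, and $\rho\gtrsim t$ on it. It contains all points of the ball with $2\eta t\le\pm\phi\le3\eta t$, so $|S|\gtrsim t^{1+(d-1)/\gamma}$ if $t_0$ is small. Now (3.12) gives $t\lesssim t_n$.

Every point of $\widehat C_u\setminus\widehat C_\ell$ lies in $K\triangle C$ for some accepted $K$, so the upper bound follows. The lower bound follows from (3.10) and Lemma 2.2(b), with $t$ a small multiple of $t_n$.

*Upper bound in (b).* Put the origin at the center of the given ball, and write $u(x)=\rho(x)^{2a}|M_x|$. The function $\rho$ is concave on $C$. For $y\in x+M_x/2$ we therefore have $\rho(y)\ge\rho(x)/2$. Also $M_y\supset M_x/2$, and hence $u(y)\gtrsim u(x)$.

Let $K$ be accepted. If $x\in C\setminus K$, a half-space through $x$ misses $K$. Applying (3.12) to the corresponding half of $x+M_x/2$ gives
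$$u(x)\lesssim\epsilon_n^2. \tag{3.13}$$
In particular $0\in K$ for large $n$.

Next let $z=(1+t)p\in K$ with $p\in\Gamma$ and $0<t\le1/2$. We show that $x=(1-t)p$ satisfies (3.13). If some $y\in x+M_x/2$ is not in $K$, then $u(x)\lesssim u(y)\lesssim\epsilon_n^2$. Otherwise $K$ contains the convex set
$$S=\tfrac34z+\tfrac14x+\tfrac18M_x.$$
Let $\varphi$ be linear with $\varphi\le1$ on $C$ and $\varphi(p)=1$. Then $\|\varphi\|\le B$ and $|\varphi|\le t$ on $M_x$. On $S$ we thus have $\varphi\ge1+3t/8$, and so $\rho\gtrsim t\gtrsim\rho(x)$. Again (3.12) gives (3.13).

Since $u(p/2)\gtrsim1$, the value $t=1/2$ is impossible for large $n$, and by convexity so is every larger value. The map $(1-t)p\mapsto(1+t)p$ increases volumes by a factor of at most $3^{d-1}$. This proves the upper bound.

*Lower bound in (b).* Let $x$ be an interior point with $u(x)\le c_2/n$. Since $|M_x|\gtrsim\rho(x)^d$, the distance $\rho(x)$ tends to zero, uniformly in such $x$. So does the least volume of a cap of $C$ containing $x$.

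We use the following fact (Bárány and Larman, 1988): if this least volume is at most $\epsilon_d|C|$, where $\epsilon_d>0$ depends only on $d$, then a minimal cap is contained in $x+3dM_x$. Let $E$ be such a cap, enlarged slightly so that $x$ is interior to it. Then $|E|\lesssim|M_x|$. Using the supporting hyperplane nearest to $x$ we also get $\rho\lesssim\rho(x)$ on $E$.

Define $b=(f-\lambda)(2\cdot1_E-q1_{E'})$, where $E'=\mathbb B(0,1/(2B))$ and $q$ is chosen so that $\int b=0$. For large $n$, $g=f-b$ belongs to $\mathcal G(\mathcal C)$, we have $x\notin C_g$, and $\int b^2/f\lesssim u(x)$. If $c_2$ is small, the laws of the sample under $f$ and $g$ are within total variation distance $1/4$. Hence
$$P_f[x\notin\widetilde C_\ell]\ge3/4-\alpha\ge1/4.$$
Integration over $x$ completes the proof. □

## 4 A further example and outlook

The approach of Section 2 also settles the adaptation problem in the usual smoothness model. Let $\mathcal H(s,L)$ be the class of all densities with $\|g\|_s\le L$. No gradient or margin condition is part of this model. Put
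$$\delta_n'=n^{-2s/(4s+d+\min(s,1))}.$$

**Theorem 4.1** *Let $s>0$. There is a confidence set $\widehat{\mathcal C}_n'$, honest over $\mathcal H(s,L)$ for every $n$, such that for all $\beta\ge s$ and $L'>0$,*
$$E_f\operatorname{diam}\widehat{\mathcal C}_n'\lesssim n^{-\beta/(2\beta+d)}+\delta_n'$$
*uniformly over regular $f\in\mathcal H(s,L)\cap\mathcal H(\beta,L')$. Conversely, at every regular $f$ with $\|f\|_s<L$, all honest procedures satisfy, for large $n$,*
$$E_f\operatorname{diam}\widetilde{\mathcal C}_n\gtrsim\delta_n',\qquad E_f|C\setminus\widetilde C_\ell|\gtrsim(\log n/n)^{s/(2s+d)}.$$

**Proof.** By (3.11), $N\chi^2\lesssim(t/\delta_n')^{4+(d+\min(s,1))/s}$. The lower bounds follow from Lemma 2.2(a) and (b), with $t$ a small multiple of the respective rate.

For the upper bound, let $\delta\in[\delta_n',1]$. Define the cubes, the pilot and $\tau$ as before, with $s$ in place of $\gamma$. Let $\Pi$ be the projection in $L^2(D)$ onto the functions that are polynomials of degree below $s$ on each cube. Its kernel $\pi(x,y)$ vanishes unless $x$ and $y$ share a cube. There are known constants $c_3,c_4$ with $|\pi|\le c_3\ell^{-d}$ and $|\Pi g-g|\le c_4\delta$ for all $g\in\mathcal H(s,L)$. With $G=\{|\tau|\ge(2c_4+1)\delta\}$, set
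$$Y(x)=1_G\,\frac{\pi(\cdot,x)-\lambda-\tau}{\tau}\in L^2(D),\qquad W(K)=\tfrac14\big|G\cap(K\triangle\{\tau>0\})\big|,$$
$$\sigma^2=\frac1{m^2}\sum_Q\Big(c_3^2L\ell^{-d}\int_{Q\cap G}\tau^{-2}\Big)^2,\qquad\kappa=0.$$

On $G\cap(C_g\triangle\{\tau>0\})$ we have $(\Pi g-\lambda)/\tau\le1/2$, which gives (W1). The operator $\Sigma_g$ is dominated by the second moment operator of $1_G\,\pi(\cdot,X_1)/\tau$. The latter is block diagonal, and the trace of the block $Q$ is at most the term in parentheses above. This gives (W2).

For $K$ in the set (2.1),
$$|K\triangle C|\le|D\setminus G|+4|U|+4\Psi_f.$$
Off $G$ we have $\rho\lesssim\delta\xi$, so $|D\setminus G|\lesssim J$. By (3.6), also $\Psi_f\lesssim J$. Finally, by (3.1) the integrals $I_Q=\int_Q(\delta+\rho)^{-2}$ satisfy
$$\sum_QI_Q\lesssim\delta^{-1},\qquad\max_QI_Q\lesssim\ell^{d-1}\min(\ell,\delta)\,\delta^{-2}.$$
Using (3.6) and (3.4) we obtain
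$$E_f\sigma^2\lesssim n^{-2}\ell^{-2d}\sum_QI_Q^2\lesssim n^{-2}\delta^{-2-(d+\min(s,1))/s}\le(\delta_n')^2.$$
So (3.5) holds with $\delta_n'$ in place of $\delta_n$, and without restricting $K$ to a class. Intersect over $\delta=2^k\delta_n'$ as in (3.3), and conclude as for Theorem 3.1(b). □

The last lower bound in the theorem is attained by thresholding a sup-norm band for a kernel estimator. For $\beta>1$ and large constants, the term $n^{-\beta/(2\beta+d)}$ is necessary by (3.11) and Lemma 2.2(c). This completes the table in the Introduction.

Several questions remain. Theorem 3.1 does not determine the optimal diameter over densities of smoothness $\beta<\gamma$, nor at convex level sets with corners, where Theorem 3.2(b) gives only an upper bound for it. Membership in $\widehat{\mathcal C}_n$ is decided by explicit inequalities, but we have not studied how to compute its diameter, and the constants from Chebyshev's inequality are conservative. It would also be of interest to treat regression and classification with an unknown design distribution.

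## 5 Appendix

### 5.1 Proof of Lemma 2.1.

Write $\Psi=\Psi_g$, $\mu=E_gY(X_1)$ and $S=\|\Sigma_g\|_F/m$. The statistic $\widehat\Psi$ is unbiased for $\Psi$, and
$$\operatorname{Var}\widehat\Psi=\frac4m\langle\mu,\Sigma_g\mu\rangle+\frac{2\|\Sigma_g\|_F^2}{m(m-1)}\le4S\Psi+4S^2.$$
By Chebyshev's inequality and (W2), with probability at least $1-\alpha$,
$$\Psi-\widehat\Psi\le2\sqrt{\frac{S\Psi}{\alpha}}+\frac{2S}{\sqrt\alpha}\le\frac\Psi4+\frac{6S}\alpha\le\frac\Psi2+\frac{6\sigma}\alpha+\frac{36\kappa}{\alpha^2}.$$
On this event $W(C_g)\le\Psi\le U$. The second assertion follows from $E_g|\widehat\Psi|\le2\Psi+3S$ and (W2). □

### 5.2 Proof of Lemma 2.2.

Let $\Lambda_\theta$ be the likelihood ratio of the sample under $f_\theta$ with respect to $f$. With $\chi_j=n\int b_j^2/f$,
$$E_f\Lambda_\theta\Lambda_{\theta'}=\Big(1+\frac1n\sum_j\theta_j\theta_j'\chi_j\Big)^n\le\exp\Big(\sum_j\theta_j\theta'_j\chi_j\Big). \tag{5.1}$$

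(a) Let $\theta$ be uniform on $\{-1,1\}^N$. By (5.1), the second moment of the averaged likelihood ratio is at most $\prod_j\cosh\chi_j\le e^{N\chi^2/2}$. The mixture is therefore within total variation distance $\frac12(e^{N\chi^2/2}-1)^{1/2}$ of $P_f$.

With probability $1-o(1)$, at least $N/4$ of the $\theta_j$ equal one. Hence, under the mixture, $\widetilde{\mathcal C}$ contains a set at distance at least $V/4$ from $C_f$ with probability at least $1-\alpha-o(1)$. Transfer this event to $P_f$ and intersect it with $\{C_f\in\widetilde{\mathcal C}\}$.

(b) Let the $\theta_j$ be independent Bernoulli variables with mean $p=N^{-3/4}$, and put $R_j=\prod_i(1-b_j(X_i)/f(X_i))$. The averaged likelihood ratio is
$$\bar\Lambda=\prod_j(1-p+pR_j).$$
By (5.1), $E_f\bar\Lambda^2\le(1+p^2e^\chi)^N\to1$, so $\bar\Lambda\to1$ in $L^1(P_f)$.

Let $I=\{j:|E_j\cap\widetilde C_\ell|>0\}$. Coverage requires $\theta_j=0$ for all $j\in I$. Averaging over $\theta$ gives
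$$1-\alpha\le E_f\Big[\bar\Lambda\prod_{j\in I}\frac{1-p}{1-p+pR_j}\Big]\le E_f\Big[\Big(1+p\sum_{j\in I}R_j\Big)^{-1}\Big]+o(1).$$
Since $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$, we have $E_fR_j^{-1}\le e^{2\chi}\le N^{1/10}$. Thus $P_f[R_j<N^{-1/5}]\le N^{-1/10}$, and with probability tending to one fewer than $N/4$ of the $R_j$ are below $N^{-1/5}$. On that event, $\#I\ge N/2$ implies $p\sum_{j\in I}R_j\ge N^{1/20}/4$. Therefore $P_f[\#I<N/2]\ge1-\alpha-o(1)$, which proves (b).

(c) The Varshamov–Gilbert bound gives at least $2^{N/8}$ vectors in $\{0,1\}^N$ at mutual Hamming distance at least $N/8$. Their level sets are at least $V/8$ apart. The Kullback–Leibler divergence of each sample law from $P_f$ is at most $N\chi$.

A confidence set of diameter below $V/8$ that contains the true level set identifies $\theta$. By Fano's inequality, the average probability of this event is at most $8(N\chi+\log2)/(N\log2)$, which is below $1/4$ for large $N$. (For both tools see Tsybakov, 2009, Chapter 2.) So for some $\theta$ the diameter is at least $V/8$ with probability at least $3/4-\alpha$. □

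### 5.3 Proof of Lemma 3.1.

The constant $c_0$ is chosen last. Whenever $t=\rho(z)\le t_0$, we use the local coordinates at a point of $\Gamma$ nearest to $z$. Then either $z=(0,t)\in K\setminus C$ or $z=(0,-t)\in C\setminus K$.

*The case $K=\{\psi\ge0\}\in\mathcal C(\gamma,A)$.* For any $z$, the ball $\mathbb B(z,t_0)$ contains a ball of fixed radius that lies in $K$ if $z\in K$, and outside $K$ if $z\notin K$. If $|\psi(z)|\ge1/(2A)$, this follows from Lipschitz continuity. Otherwise $\|\nabla\psi(z)\|\ge1/(2A)$, and we move from $z$ in the direction $\pm\nabla\psi(z)$. For small $c_0$ this excludes $\rho(z)>t_0$.

Put
$$\zeta(x')=\psi(x',v(x')),\qquad R=t^{1/\gamma}/4,\qquad\mu=\max_{\|x'\|\le R}|\zeta(x')|.$$
We have $\|\zeta\|_\gamma\lesssim1$. Taylor's theorem and the equivalence of norms on polynomials of bounded degree give
$$R\max_{\|x'\|\le R}\|\nabla\zeta(x')\|\lesssim\mu+t. \tag{5.2}$$

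We claim that $\mu\ge t/(8A)$. Suppose not. Then $|\psi(0)|<t/(8A)$, and by (5.2) the tangential part of $\nabla\psi(0)$ is $\lesssim t^{1-1/\gamma}$. For small $t_0$ this forces $|\partial_d\psi(0)|\ge1/(2A)$. So on a ball $\mathbb B(0,r_1)$ of fixed radius $r_1\le r_0$, the derivative $\partial_d\psi$ has constant sign and modulus at least $1/(4A)$.

If the sign is negative, then $\psi(0,t)<0<\psi(0,-t)$, which contradicts $z\in K\triangle C$. If it is positive, then $\psi(0,r_1/2)\ge r_1/(16A)$, and $K\setminus C$ contains a ball of fixed radius. This is excluded for small $c_0$, and the claim follows.

Now (5.2) reads $\|\nabla\zeta\|\lesssim\mu/R$. Near a maximizer of $|\zeta|$ there is therefore a ball in $\{\|x'\|\le R\}$, with center $y'$ and radius $\gtrsim R$, on which $\zeta$ has constant sign and $|\zeta|\ge t/(16A)$. Put $y=(y',v(y'))$, so that $\|y-z\|\le2R+t\le t^{1/\gamma}$. For small $c$, each point of $T(y,t)$ is within $ct$ of a point of $\Gamma$ lying over this ball. Since $\psi$ is Lipschitz, it has constant sign on $T(y,t)$.

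*The case of convex $K$, with $\gamma=2$.* If $x\in C\setminus K$, a half-space through $x$ misses $K$. Then $C\setminus K$ contains a ball of radius $\rho(x)/2$, and so $\rho(x)<2c_0$. For small $c_0$ it follows that $\rho\le t_0$ on $C\setminus K$. It also follows that $K$ contains, in each local coordinate system, the ball $\mathbb B_0$ with center $(0,-r_0/2)$ and radius $r_0/8$.

If $z\in K\setminus C$ had $\rho(z)>t_0$, then shrinking $\mathbb B_0$ towards $z$ by the factor $t_0/\sqrt d$ would give a ball of fixed radius in $K\setminus C$. This too is excluded for small $c_0$.

Since $|v(x')|\lesssim\|x'\|^2$, we can choose $R$ to be a small multiple of $\sqrt t$ such that $|v(x')|\le t/4$ for $\|x'\|\le3R$. Consider the disc and the cylinders
$$E=\{(x',-t):\|x'\|\le R\},\qquad Z(y')=\{x:\|x'-y'\|\le R/4,\ |x_d|\le t/2\}.$$

If $E\subset K$, then $z=(0,t)\in K$. The convex hull of $z$ and $E$ contains $Z(0)$, so $Z(0)\subset K$.

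Otherwise some $p=(p',-t)\in E$ is not in $K$. Choose $\nu=(\nu',\nu_d)$ with $\langle\nu,x-p\rangle<0$ for all $x\in K$. As $(p',-r_0/2)\in\mathbb B_0\subset K$, we have $\nu_d>0$. Thus $K$ misses the set $\{x_d\ge-t,\ \langle\nu',x'-p'\rangle\ge0\}$, which contains $Z(y')$ for some $y'$ with $\|y'-p'\|\le R/4$.

In both cases there is a cylinder $Z(y')$ with $\|y'\|\le5R/4$ that is contained in $K$ or disjoint from $K$. With $y=(y',v(y'))$ we have $\|y-z\|\le\sqrt t$, and $T(y,t)\subset Z(y')$ for small $c$. □
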